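# Adaptive Control of Size in Joint Quantile-Regression Tests: A Smoothness Threshold at 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wald test on regression quantiles controls size adaptively if its size distortion vanishes as fast as that of the infeasible test built from the true conditional densities. We ask when some covariance estimator achieves this at all nominal levels at once. We assume iid data, a fixed dimension, an intercept, bounded and continuously distributed regressors, and error densities that are positive and Hölder of known order $s\in(1,2]$ near the quantile. Distortions are worst-case, and rates are up to factors $n^{o(1)}$. The infeasible test has distortion $n^{-s/2}$. With two or more restrictions, a feasible Wald test can match it if and only if $s\ge 3/2$. For smaller $s$, the minimax distortion of such tests is $n^{-e(s)}$, where $e(s)=\max\{s/(s+1),\,s(2s-1)/(2s+1)\}$. At $s=2$ the usual rate $n^{-2/3}$ thus improves to nearly $n^{-1}$. The improvement comes from a randomized estimator that corrects an off-diagonal entry of the weight matrix.

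*Keywords:* Regression quantile, Wald test, size distortion, covariance estimation, minimax rate.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be iid with $X_i\in\mathbb R^d$, and suppose that for a fixed $\alpha\in(0,1)$,
$$Y_i=X_i^\top\beta+\varepsilon_i,\qquad \Pr[\varepsilon_i\le0\mid X_i]=\alpha. \tag{1}$$
The asymptotic covariance of the regression quantile $\hat\beta$ (Koenker and Bassett, 1978) involves the conditional error density $f(0\mid x)$. A Wald test of $J$ linear restrictions $R\beta=r$ must estimate this covariance. Escanciano and Goh (2019) proposed judging an estimator by whether the resulting test is as accurate as the infeasible one, a property they called *adaptive control of size*. Their benchmark for the test was the nearly $n^{-1/2}$ error bound of Portnoy (2012).

That benchmark is only an upper bound. This paper replaces it by the true order of the infeasible test's distortion and asks whether any covariance estimator can still keep up.

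The familiar calculation suggests not. A kernel estimator with bandwidth $b$, such as that of Powell (1991), contributes a bias $b^s$ and a variance $1/(nb)$ to the distortion. The best compromise is $n^{-s/(s+1)}$. For $s=2$ this is the rate $n^{-2/3}$ of Hall and Sheather (1988), which Portnoy (2012) extended to regression up to a logarithm.

Earlier improvements use more smoothness or change the procedure. Janas (1993) and Kaplan (2015) change the critical values for sample quantiles. Horowitz (1998) smooths the estimator, and Goldman and Kaplan (2017) use interpolated order statistics. Calonico, Cattaneo and Farrell (2022) find minimax coverage errors within a family of local polynomial intervals. Closest in formulation is Jirak and Wu (2026), who show that the analogous bias–variance rate cannot be improved by any denominator for a time-series mean.

We keep $\hat\beta$ and the chi-square critical values. Under the assumptions listed in the abstract, we show that the bias–variance rate can be beaten when $J\ge2$ and $s>(1+\sqrt{17})/4\approx1.28$. The infeasible rate is reached exactly when $s\ge3/2$. Joint hypotheses, such as the hypothesis of treatment-effect homogeneity in the application of Escanciano and Goh, permit a correction that is unavailable for a single restriction.

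Section 2 constructs the estimator. Section 3 gives the benchmark and the lower bound. Appendix A states the assumptions, and Appendix B contains the proofs. The results are asymptotic, and no finite-sample advantage is claimed.

## 2 The Corrected Estimator

Write $Z=\sqrt n(\hat\beta-\beta)$ and
$$G=E[f(0\mid X)XX^\top],\quad H=E[XX^\top],\quad \Sigma=\alpha(1-\alpha)H,\quad V=G^{-1}\Sigma G^{-1}.$$
Put $V_R=RVR^\top$, $\Gamma=V_R^{-1/2}R$, $B=V\Gamma^\top$ and $\zeta=\Gamma Z$.

A *weight matrix* $W$ is any positive semidefinite $J\times J$ function of the sample and of independent random numbers. It may not depend on $r$ or on the nominal level. Under the null, the Wald statistic is $T=Z^\top R^\top WRZ$, and its infeasible version is $T^\circ=|\zeta|^2$. With $\Psi$ the $\chi^2_J$ distribution function and $\mathcal P_s$ the class in Assumption 2, define
$$\mathcal D_n(W)=\sup_{P\in\mathcal P_s}\ \sup_{c>0}\,|P(T\le c)-\Psi(c)|. \tag{2}$$
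Let $\mathcal D_n^\circ$ be the same quantity for $T^\circ$.

To motivate the construction, suppose that $\zeta$ is exactly normal and that the weight is wrong by a factor $e^{\sqrt\nu\mathcal N}$, with $\mathcal N$ an independent standard normal. Then $ET^p/E|\zeta|^{2p}\approx1+p^2\nu/2$. Rescaling the weight cannot remove the term in $p^2$.

Suppose, however, that we observe $\hat\zeta=\zeta+y$, where $y$ is large, unknown and independent of $\zeta$. Adding $-a\hat\zeta_1\hat\zeta_2$ to the $(1,2)$ and $(2,1)$ entries of the standardized weight changes $T$ by
$$-2a\,\zeta_1\zeta_2(\zeta_1+y_1)(\zeta_2+y_2).$$
To first order in $a$, every term containing $y$ averages out. The remaining term cancels $p^2\nu/2$ when $a=\nu J(J+2)/8$. On the diagonal, the term $y_1^2\zeta_1^2$ would not average out, which is why we need $J\ge2$.

We now construct such an observation and carry the cancellation to higher order. Fix a small $\eta>0$ and set
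$$\delta=n^{-\eta},\quad h=n^{-\max\{1/4,\,1/(2s+1)\}},\quad \sigma^2=\delta h^2,\quad v=\delta\sigma^2,\quad b=1/(nv). \tag{3}$$
Let $\theta$ collect $H$ and the moments $\theta_{\mathbf j}=E[f(0\mid X)X^{\mathbf j}]$, where $\mathbf j$ is a multi-index. Only finitely many of these will be used. The matrices $V,V_R,\Gamma,B$ are smooth functions of $\theta$.

Sums below run over the $N=n-d$ observations with nonzero residual $\hat\varepsilon_i$. With the kernels $K,L$ of Assumption 3, let $\hat\theta$ consist of
$$\hat H=\frac1N\sum X_iX_i^\top,\qquad \hat\theta_{\mathbf j}=\frac1{Nb}\sum K(\hat\varepsilon_i/b)X_i^{\mathbf j},$$
and put $\hat V=V(\hat\theta)$. Starting from $\tilde\beta=\hat\beta$, apply the map
$$\tilde\beta\ \mapsto\ \hat\beta-\frac{\hat V}{Nh}\sum L\Big(\frac{Y_i-X_i^\top\tilde\beta}{h}\Big)X_i \tag{4}$$
$m$ times, where $m$ is a sufficiently large integer depending on $s$ and $\eta$. Put $u=\sqrt{nh}\,(\hat\beta-\tilde\beta)$. The estimator $\tilde\beta$ is very inefficient, but its error is nearly independent of the error of $\hat\beta$.

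Call a function of $(\theta,u)$ *admissible* if it is an even polynomial in $u$ whose coefficients are smooth in finitely many coordinates of $\theta$, wherever $G$ and $H$ are positive definite. Given admissible functions, let
$$g=hg_0+h^2g_1,\qquad \mu=h^2\mu_0+h^3\mu_1,\qquad \nu=h^2\nu_0.$$
With $\Xi=\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top$, our estimator is
$$\hat W=e^{\mu+\sqrt\nu\,\mathcal N}\ \hat V_R^{-1/2}(I+g\,\Xi)\,\hat V_R^{-1/2}, \tag{5}$$
where $g,\mu,\nu$ are evaluated at $(\hat\theta,u)$. We set $\hat W=I$ unless $\hat G$ and $\hat H$ are positive definite, $|g|\le1/2$, $|\mu|\le1$ and $\sigma^2/2\le\nu\le1$.

It remains to choose the polynomials. Write $\omega=\zeta/|\zeta|$ and $\Lambda=V_R(\vartheta)^{-1/2}V_R(\theta)^{1/2}$, and define
$$\Phi(\omega,\vartheta,u)=\{\omega^\top\Lambda^\top(I+g\,\Xi)\Lambda\omega\}^p\exp(p\mu+p^2\nu/2),$$
with $g,\mu,\nu$ evaluated at $(\vartheta,u)$. Outside the exceptional case just described, $E[T^p\mid\text{sample}]=|\zeta|^{2p}\Phi(\omega,\hat\theta,u)$.

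Let $\tilde D$ be centered Gaussian with covariance $\Omega_{\mathbf j\mathbf k}=\theta_{\mathbf j+\mathbf k}\int K^2$, and zero in the $H$ coordinates. For an independent $\zeta\sim N(0,I_J)$ and $\vartheta=\theta+\delta h\tilde D$, define the formal power series
$$\Upsilon(y)=\frac{E\big[|\zeta|^{2p}\,\Phi\big(\omega,\vartheta,V(\vartheta)V(\theta)^{-1}(y+\sqrt h\,B\zeta)\big)\big]}{E|\zeta|^{2p}}. \tag{6}$$

**Proposition 1.** *Let $J\ge2$. There are admissible $g_0,g_1,\mu_0,\mu_1,\nu_0$, polynomial in $\delta$ without constant term and with $\nu_0=\delta+O(\delta^2)$, such that*
$$\Upsilon=1+O(h^4)+O(\delta^{m+1})$$
*as a formal series, identically in $(p,\theta,y)$.*

We use these polynomials in (5). We also let $\hat W^{P}$ be the uncorrected Powell-type version, in which $b=n^{-1/(s+1)}$, $v=1/(nb)$, $g=\mu=0$ and $\nu=\sigma^2=v/\delta$.

**Theorem 1.** *Let Assumptions 1–3 hold with $1<s\le2$, and let $\eta$ be sufficiently small.*

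1. *If $J\ge2$, then $\mathcal D_n(\hat W)=O\big(n^{-\min\{s/2,\ s(2s-1)/(2s+1)\}+5\eta}\big)$.*
2. *For every $J$, $\mathcal D_n(\hat W^P)=O\big(n^{-s/(s+1)+2\eta}\big)$.*

*Both matrices are consistent for $V_R^{-1}$, uniformly over $\mathcal P_s$.*

By consistency, these tests have the same first-order local power as the infeasible test.

## 3 The Limits of Adaptive Control of Size

We first identify the benchmark.

**Theorem 2.** *Under Assumptions 1 and 2 with $1<s\le2$, $\ \mathcal D_n^\circ=n^{-s/2+o(1)}$.*

Accordingly, we say that adaptive control of size is *possible* if $\inf_W\mathcal D_n(W)\le n^{o(1)}\mathcal D_n^\circ$. The next result covers every weight matrix, consistent or not.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $1<s<3/2$. For every $J\ge1$,*
$$\inf_W\mathcal D_n(W)\ge n^{-e(s)-o(1)},\qquad e(s)=\max\Big\{\frac s{s+1},\ \frac{s(2s-1)}{2s+1}\Big\}.$$
*The bound remains true if $c$ in (2) is restricted to any fixed interval $[c_1,c_2]$ with $0<c_1<c_2$.*

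Since $e(s)<s/2$ in this range, the three theorems give the following.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $1<s\le2$ and $J\ge2$. Adaptive control of size is possible if and only if $s\ge3/2$. For $s<3/2$, $\ \inf_W\mathcal D_n(W)=n^{-e(s)+o(1)}$.*

The two branches of $e(s)$ meet at $s=(1+\sqrt{17})/4$. Below that value, the ordinary bias–variance compromise is optimal. Above it, correction helps, but it can offset a variance of at most about $n^{-2/(2s+1)}$. A bandwidth of $n^{-1/2}$, which matches the infeasible rate, has variance $n^{-1/2}$. The two variances coincide at $s=3/2$.

We do not claim that Theorem 3 is sharp for $J=1$. Nor does it restrict weight matrices tuned to one nominal level.

## Appendix A: Assumptions and Conventions

**Assumption 1.** The dimension $d\ge2$ is fixed, and $X=(1,\tilde X^\top)^\top$, where $\tilde X$ is bounded and has a fixed bounded Lebesgue density. The matrix $R$ is fixed and has rank $J$.

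**Assumption 2.** Fix $C_0\ge2$. The class $\mathcal P_s$ contains all laws (1), with any $\beta\in\mathbb R^d$, whose conditional error density satisfies
$$C_0^{-1}\le f\le C_0,\qquad |f'|\le C_0,\qquad |f'(y\mid x)-f'(y'\mid x)|\le C_0|y-y'|^{s-1}$$
for all $x$ and all $|y|,|y'|\le\min(\alpha,1-\alpha)/2$.

**Assumption 3.** The kernels $K$ and $L$ are $C^\infty$ and supported in $\{1/2\le|y|\le1\}$. The kernel $K$ is even, with $\int K=1$. The kernel $L$ is odd, with $\int_0^\infty L=1$ and $\int_0^\infty yL(y)\,dy=0$.

All bounds are uniform over $\mathcal P_s$. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. We write $A\prec A'$, or $A=O_\prec(A')$, if for every $\eta'>0$ and large $n$ the inequality $|A|\le n^{\eta'}A'$ holds, with overwhelming probability when $A$ is random.

Put $\gamma=n^{-1/2}$, $\psi(y)=\alpha-1\{y<0\}$ and $\xi_z=X\psi(\varepsilon-\gamma X^\top z)$. We use two standard facts, each holding with overwhelming probability:
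$$|Z|\le\tfrac12\log n,\qquad Z=G^{-1}\gamma\sum_{i\le n}X_i\psi(\varepsilon_i)+O_\prec(n^{-1/4}). \tag{7}$$
The first follows from convexity and uniform concentration of the averages of $\xi_z$. The second follows from the subgradient condition and Talagrand's inequality for the VC class $\{\xi_z-\xi_0:|z|\le\log n\}$, whose variances are $O_\prec(\gamma)$.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Let $\partial_j$ differentiate in $y$ along $B\mathbf e_j$, and put $\Delta=\sum_{j\le J}\partial_j^2$. Since $\Gamma B=I$, the operator
$$I_jS(y)=\int_0^{(\Gamma y)_j}S(y-aB\mathbf e_j)\,da$$
is a right inverse of $\partial_j$. Hence $\partial_1\partial_2$ has the right inverse $I_1I_2$, and $\Delta$ has the right inverse $I_1^2\sum_{k\ge0}\{-(\Delta-\partial_1^2)I_1^2\}^k$. The last sum is finite on polynomials. Both inverses preserve admissibility.

Expand (6) in $\sqrt h$. Odd powers vanish by the symmetry $\zeta\to-\zeta$. The coefficient of $h$ vanishes because $E\omega_1\omega_2=0$ and $E\tilde D=0$. Each factor $p$ arising from $\Phi$ comes with at least one factor $h$. Each factor $|\zeta|^2$ also comes with a factor $h$, and
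$$E|\zeta|^{2p+2k}/E|\zeta|^{2p}=\prod_{j<k}(J+2p+2j).$$
The coefficients of $h^2$ and $h^3$ are therefore polynomials in $p$ of degrees at most 2 and 3, and they vanish at $p=0$. Their coefficients are admissible, by the symmetry $(y,\zeta)\to(-y,-\zeta)$. They involve $\tilde D$ only through $\Omega$.

We next compute the part of (6) that is linear in the unknown functions at $\vartheta=\theta$. On the sphere, $E(\omega\cdot\partial)^2=\Delta/J$ and
$$E[\omega_1\omega_2(\omega\cdot\partial)^2]=\frac{2\partial_1\partial_2}{J(J+2)},\qquad E[\omega_1\omega_2(\omega\cdot\partial)^4]=\frac{12\Delta\partial_1\partial_2}{J(J+2)(J+4)}.$$
With $\Pi_k=4\partial_1\partial_2g_k/\{J(J+2)\}$, the linear parts at orders $h^2$ and $h^3$ are
$$p\mu_0+\tfrac12p(J+2p)\Pi_0+\tfrac12p^2\nu_0,$$
$$p\mu_1+\tfrac12p(J+2p)\Pi_1+\tfrac14p(J+2p)\Big\{\frac{J+2p+2}{J+4}\Delta\Pi_0+\frac2J\Delta\mu_0+\frac pJ\Delta\nu_0\Big\}.$$

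These can be made equal to any admissible targets $pa_1+p^2a_2$ and $pb_1+p^2b_2+p^3b_3$. The equations for $a_2$ and $b_3$ reduce to
$$\Pi_0+\frac{\nu_0}2=a_2,\qquad \frac{2\Delta\nu_0}{J(J+4)}=b_3-\frac{\Delta a_2}{J+4}.$$
Solve these for $\nu_0$ and $g_0$. Then solve the remaining equations for $\mu_0$, $g_1$ and $\mu_1$, in that order.

At order $\delta$, take the homogeneous solution
$$\nu_0=\delta,\quad \mu_0=\delta J/4,\quad g_0=-\tfrac18\delta J(J+2)(\Gamma y)_1(\Gamma y)_2,\quad g_1=\mu_1=0.$$
Suppose the coefficients of $h^2$ and $h^3$ vanish modulo $\delta^k$, where $k\ge2$. Adding $\delta^k$ times new functions changes their $\delta^k$ terms by exactly the linear parts above, so those terms can be cancelled. Continue until $k=m$. ∎

### B.2 Two lemmas

For the parameters (3), put
$$\kappa=\sqrt h,\qquad \iota=\gamma h^{-3/2},\qquad \lambda=\sqrt n\,h^{s+1/2}.$$
If $s\le3/2$, then $\lambda=1$ and $\iota=h^{s-1}$. If $s\ge3/2$, then $\lambda=h^{s-3/2}$ and $\iota=\kappa$. In both cases, for small $\eta$,
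$$\kappa,\iota\le\lambda\le1,\qquad \gamma\le b=o(h),\qquad h^4\le h^{2+s}=\gamma\kappa^3\lambda=h^3\iota\lambda\le b^s\le\sqrt v. \tag{8}$$

Let $D=\hat\theta-\theta$, regarded as a sum over $N$ observations with residuals $\varepsilon_i-\gamma X_i^\top z$. Let $U=(U_0,U_1,\dots)$ consist of finitely many of the tensors
$$U_k=\iota^k\,\frac{\sqrt{nh}}{Nh}\sum L^{(k)}(\varepsilon_i/h)\,X_i^{\otimes(k+1)}.$$
Call $D/\sqrt v$ and the $U_k/\iota^k$ the *normalized sums*. They are $O_\prec(1)$ at $z=Z$, by (7), Bernstein's inequality and a grid in $z$. For $\hat W^P$ only $D$ is needed, and $\gamma\le b$ and $b^s\le\sqrt v$ still hold.

For $|z|,|t|\le\log n$, put $w=it$ and $\chi=Ee^{\gamma w^\top\xi_z}=1+O_\prec(\gamma^2)$. Let $Q$ be the product of $N$ copies of the complex measure $\chi^{-1}e^{\gamma w^\top\xi_z}dP$. Moments and cumulants under $Q$ are related by the usual formulas. The symbols "lin" and "quad" denote homogeneous linear and quadratic functions of $(z,w)$ with bounded coefficients.

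**Lemma 1.**

1. *Under $Q$, $D$ has mean $\gamma\,\mathrm{lin}+O_\prec(b^s)$, covariance $v\Omega+O_\prec(\gamma^2)$, and higher cumulants $O_\prec(v^2)$.*
2. *Under $P$, the odd-order joint cumulants of the $U_k/\iota^k$ are $O(\lambda)$. Passing from $P$ to $Q$ changes the cumulants of $U$ as follows, up to $O_\prec(h^{1+s})$:*
   - *the mean of $U_0$, by $\kappa Gw+\gamma\lambda\,\mathrm{lin}+\gamma\kappa\,\mathrm{quad}$;*
   - *the mean of $U_1$ and the covariance of $U_0$, by $\gamma\,\mathrm{lin}$;*
   - *every other cumulant, by $\gamma\lambda\,\mathrm{lin}$.*
3. *Under $Q$, cumulants involving both $D$ and $U$ are $O_\prec(h^{1+s})$.*
4. *Under $Q$, every cumulant of the normalized sums lies within $O_\prec(\gamma^2)$ of a $C^\infty$ function of $z$ whose derivatives of all orders, including order zero, are $O_\prec(1)$.*

*Proof.* The mean of $\hat\theta_{\mathbf j}$ is
$$\chi^{-1}E\Big[X^{\mathbf j}\int K(y)\,e^{\gamma w^\top X\psi(y)}f(by+\gamma X^\top z\mid X)\,dy\Big].$$
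Expand this expression using $\int yK=0$ and $\gamma b\le b^s$. The corresponding expressions for powers of $K$, with $vb=\gamma^2$, give the rest of part 1.

On the support of $L(\varepsilon/h)$ we have $\xi_z=\xi_0$. So the mean of $U_k$ is
$$\chi^{-1}\iota^k\sqrt{nh}\ E\Big[X^{\otimes(k+1)}\int L^{(k)}(y)\,e^{\gamma w^\top X\psi(y)}f(hy\mid X)\,dy\Big].$$
For every $k$, $\int L^{(k)}=\int yL^{(k)}=0$. Hence the mean of $U_k/\iota^k$ under $P$ is $O(\lambda)$. Also $\int L\psi=1$, $\int yL\psi=0$, and $\int L^{(k)}\psi=0$ for $k\ge1$. The term linear in $w$ is thus $\kappa\{G+O(h^s)\}w$ for $k=0$, and $O(\iota^k\kappa h)w$ otherwise. Since $\kappa h^s=\gamma\lambda$ and $\iota\kappa h=\gamma$, the claims about means follow.

A cumulant of order $j\ge2$ in the $U_k/\iota^k$ is $O((nh)^{1-j/2})$. Tilting changes it by this order times $\gamma\,\mathrm{lin}+O_\prec(\gamma^2)$. Since $(nh)^{-1/2}\le\lambda$, this proves part 2.

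The two kernels have disjoint supports in $\varepsilon$. A cumulant of $j\ge1$ coordinates of $D$ and $k\ge1$ coordinates of $U$ is therefore $O(v^{j-1}\kappa\gamma(nh)^{-(k-1)/2})$. When $j=k=1$, the vanishing moments of $L$ give a further factor $O_\prec(h^s+\gamma)$. This proves part 3.

Each normalized summand is $O((nb)^{-1/2})$ and has second absolute moment $O(1/n)$. With the bounds on the means, this bounds the cumulants in part 4.

For smoothness, consider an integral containing $K$. Place the first $z$-derivative on $f$, which gives a factor $\gamma\le\sqrt v$. After a change of variables, place further derivatives on $K(y)e^{\gamma w^\top X\psi(y)}$. This function is smooth because $K$ vanishes near zero, and each derivative costs $O(\gamma/b)=O(1)$.

Integrals containing $L$ depend on $z$ only through $\chi$. In $\chi$ and in the integrals containing neither kernel, replace the conditional distribution function $F(\gamma X^\top z\mid X)$ by $\alpha+\gamma f(0\mid X)X^\top z$. This makes them affine in $z$ and changes them by $O_\prec(\gamma^3)$. The normalized cumulants change by $O_\prec(\gamma^2)$. ∎

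The next lemma starts from the exact density of Koenker and Bassett (1978). Expansions of that density appear in De Angelis, Hall and Young (1993) and Portnoy (2012), who also separate the lattice coordinate due to the intercept.

**Lemma 2.** *Let $S$ be a fixed monomial in the normalized sums, and let $\pi_S$ be the density of $E[S;Z\in dz]$. For $|z|\le\log n$,*
$$\pi_S(z)=\frac{\det G}{(2\pi)^d}\int_{|t|\le\log n}e^{-w^\top Gz+w^\top\Sigma w/2}\{1+\gamma q(z,w)\}\,Q[S]\,dt+O_\prec(\gamma^s), \tag{9}$$
*where $q$ is an odd polynomial with bounded coefficients that does not depend on $S$. Up to an error $O_\prec(\gamma^s)$, $\pi_S$ is a $C^\infty$ function with all derivatives $O_\prec(1)$.*

*Proof.* Let $\mathbf x$ have rows $x_1^\top,\dots,x_d^\top$. The exact fit through these $d$ observations is optimal if and only if the sum of $\xi_z$ over the other $N$ observations lies in
$$\mathcal C=\Big\{-\sum a_jx_j:\ \alpha-1\le a_j\le\alpha\Big\}.$$
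That sum has a density with respect to "vol", the product of counting measure on $N\alpha+\mathbb Z$ and Lebesgue measure on $\mathbb R^{d-1}$. The boundary of $\mathcal C$ is null because $d\ge2$, so the solution is almost surely unique. Also $\mathrm{vol}(\mathcal C)=|\det\mathbf x|$, since $\mathcal C$ is a fundamental domain for a lattice that preserves vol.

A change of variables and Fourier inversion give
$$\pi_S(z)=\frac{\binom nd}{(2\pi n)^d}\,E_{\mathbf x}\Big[|\det\mathbf x|\prod_jf(\gamma x_j^\top z\mid x_j)\int_{\mathcal C}\!\int e^{-\gamma w^\top y}E\big[Se^{\gamma w^\top\sum\xi_z}\big]\,dt\ \mathrm{vol}(dy)\Big], \tag{10}$$
where $t$ ranges over $|t_1|\le\pi\sqrt n$.

The law of $\xi_z$ has a bounded density with respect to counting measure times Lebesgue measure. It also dominates a fixed multiple of the equal mixture of the laws of $\alpha X$ and $(\alpha-1)X$. Hence $|\chi|^2$ is integrable in $\gamma t$, uniformly, and
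$$|\chi|\le\exp\{-C^{-1}\min(\gamma^2|t|^2,1)\}.$$
The inner expectation in (10) is at most $n^C|\chi|^{N-\deg S}$ in modulus. So $|t|>\log n$ contributes less than any power of $1/n$.

On the remaining range, the inner expectation is $\chi^NQ[S]$, and $Q[S]\prec1$ by Lemma 1. Assumption 2 gives
$$E\xi_z=-\gamma Gz+\gamma^2\mathrm{quad}+O_\prec(\gamma^{s+1}),\qquad \operatorname{Var}\xi_z=\Sigma+\gamma\,\mathrm{lin}+O_\prec(\gamma^2).$$
Expand $N\log\chi$, the densities and $e^{-\gamma w^\top y}$. The terms of order $\gamma$ are linear or cubic in $(z,w)$, and the relative remainder is $O_\prec(\gamma^s)$. The identity $E[(\det\mathbf x)^2\prod_jf(0\mid x_j)]=d!\det G$ now gives (9). Smoothness follows from Lemma 1(4). ∎

We shall also use the following identity, obtained by completing the square. Let $\phi_V$ be the $N(0,V)$ density and let $\mathcal Z\sim N(0,\Sigma^{-1})$. For any polynomial $A$,
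$$\frac{\det G}{(2\pi)^d}\int e^{-w^\top Gz+w^\top\Sigma w/2}A(w)\,dt=\phi_V(z)\,EA(\Sigma^{-1}Gz+i\mathcal Z). \tag{11}$$

### B.3 Proof of Theorem 1

Put $p=i\tau$. For part 1 we show that, uniformly in real $\tau$,
$$ET^p-2^p\,\frac{\boldsymbol\Gamma(J/2+p)}{\boldsymbol\Gamma(J/2)}\prec b^s, \tag{12}$$
where $\boldsymbol\Gamma$ is the gamma function.

*Step 1: reduction to polynomials.* In terms of $u$, Taylor expansion turns (4) into an iteration for the equation
$$u=\hat V\sum_{k\ge0}\frac1{k!}U_k\big[(u-\kappa z)^{\otimes k}\big]. \tag{13}$$
Its contraction ratio is $O_\prec(\iota)$. For large $m$, up to an arbitrarily small power of $n$, $u$ is therefore a truncation of the power series solution of (13) in $D,U_1,U_2,\dots$. In particular $u\prec1$, and
$$D,\ g,\ \mu\prec\sqrt\delta\,\sigma,\qquad \nu-\sigma^2\prec\delta\sigma^2. \tag{14}$$
This proves consistency and shows that the exceptional definition $\hat W=I$ is overwhelmingly avoided.

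For $|\tau|\le\sigma^{-1}\log n$, (14) lets us replace $\Phi$, with error $O(n^{-2})$, by a polynomial of fixed degree in $z$ and the normalized sums. Its coefficients depend on $\omega$ and $\tau$ and are $O_\prec(1)$. By (7) we may also insert a smooth even cutoff $\varsigma(z)$, equal to one for $|z|\le\frac12\log n$ and zero for $|z|\ge\log n$. The polynomial is bounded by a power of $n$, so the exceptional events contribute negligibly.

*Step 2: large frequencies.* If $|\tau|>\sigma^{-1}\log n$, then $ET^p$ is negligible because $\nu\ge\sigma^2/2$.

Now fix any $\eta'>0$ and let $n^{\eta'}\le|\tau|\le\sigma^{-1}\log n$. Replace each $\pi_S$ by its smooth approximation, at a cost $O_\prec(\gamma^s)$. Write $z=\varrho B\omega+z^\perp$ with $\Gamma z^\perp=0$. The radial integrals have the form $\int_0^\infty\varrho^{2i\tau+J-1}A(\varrho)\,d\varrho$, where $A$ is smooth, is supported in $[0,C\log n]$, and has derivatives $O_\prec(1)$. Repeated integration by parts makes them $O_\prec(|\tau|^{-k})$ for every $k$. The gamma term is negligible too, so (12) holds in both ranges.

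For $|\tau|\le n^{\eta'}$, the bounds below lose only factors $n^{C\eta'}$. We absorb these into $\prec$, since $\eta'$ is arbitrary.

*Step 3: the terms of order $\gamma$.* Let $\int^*$ denote integration over $|z|,|t|\le\log n$ against
$$(2\pi)^{-d}\det G\ \varsigma(z)\,|\zeta|^{2p}\,e^{-w^\top Gz+w^\top\Sigma w/2}.$$
Lemma 2 gives $ET^p=\int^*(1+\gamma q)Q[\Phi]+O_\prec(\gamma^s)$.

Let $E_0$ denote expectation when $D=\delta\kappa^2\tilde D$, and $U$ is independent of $D$ with its law under $P$, except that $\kappa Gw$ is added to $U_0$.

The expectation of a polynomial is a polynomial in the cumulants. Its derivative with respect to a cumulant is a constant multiple of the expected corresponding partial derivative. Derivatives of $\Phi$ in $(D,U)$ are $O_\prec(1)$, and those involving $U$ are $O_\prec(h)$. Hence Lemma 1 and (8) yield
$$(1+\gamma q)Q[\Phi]=E_0\Phi+\gamma E_0[\mathcal A\Phi]+O_\prec(b^s),$$
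where $\mathcal A$ is a sum of operators of the types
$$q,\quad \mathrm{lin}\,\partial_D,\quad \mathrm{lin}\,\partial_{U_1},\quad \mathrm{lin}\,\partial^2_{U_0},\quad \kappa\,\mathrm{quad}\,\partial_{U_0},\quad \lambda\,\mathrm{lin}\,\partial_U^j\ \ (j\ge1). \tag{15}$$

Expand $\int^*E_0[\mathcal A\Phi]$ in $\kappa$, holding fixed the law of the unshifted $U$ and the coefficients in (15). We use two symmetries.

First, $(z,w,\kappa)\to(-z,-w,-\kappa)$ preserves $\Phi$ and the integration weight, and it reverses the sign of $\mathcal A$. The expansion is therefore odd in $\kappa$. It has no linear term, because $\kappa$ first enters $\Phi$ at order $\kappa^2$ and $\partial_{U_0}\Phi=O(\kappa^2)$. So it starts at $\kappa^3$, and its later terms total $O_\prec(\kappa^3\lambda)$.

In the coefficient of $\kappa^3$, discard the last operator in (15). After differentiating, set $U_k=0$ for $k\ge1$. These changes cost $O_\prec(\lambda)$.

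Second, the reflection
$$(z,w)\to(-z,-w),\qquad U_k\to(-1)^{k+1}U_k \tag{16}$$
sends the solution of (13) to $-u$ and so preserves $\Phi$. It reverses the sign of each of the first five operators in (15). The remaining coefficient is thus the expectation under $P$ of an odd polynomial in $U_0$. By Lemma 1(2), this is $O_\prec(\lambda)$. We conclude that
$$\gamma\int^*E_0[\mathcal A\Phi]\prec\gamma\kappa^3\lambda\le b^s.$$

*Step 4: the main term.* Remove the cutoffs, with negligible error, and apply (11) to $\int^*E_0\Phi$. Then $z\sim N(0,V)$, and the shifted $U_0$ becomes
$$U_0^*+\kappa V^{-1}z,\qquad U_0^*=U_0+i\kappa G\mathcal Z.$$
The vector $(U_0^*,U_1,\dots)$ is independent of $(z,D)$. That it is complex causes no difficulty, since we integrate only polynomials.

Put $\mathcal U(y)=U_0^*+\sum_{k\ge1}U_k[y^{\otimes k}]/k!$, and let $u_*$ be the series solution of $u_*=V\mathcal U(u_*)$. Write $A=\hat VV^{-1}$ and $u=A(u_*+\kappa z)+u^\dagger$. Equation (13) becomes
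$$u^\dagger=\hat V\big[\mathcal U\{u_*+(A-I)(u_*+\kappa z)+u^\dagger\}-\mathcal U(u_*)\big].$$
Every term of $u^\dagger$ thus contains a factor $D$ and a factor $U_k$ with $k\ge1$. Its effect on $\Phi$ contains a further factor $h$.

Terms of degree one in $D$ have mean zero, so the leading effect has order $hv\iota\le h^3\iota$. That term is linear in $U_1$ and, by (16), even in $U_0$. It is therefore odd in $(U_0,U_1/\iota)$, and Lemma 1(2) supplies a factor $\lambda$. All other terms contain an extra factor $\kappa$ or $\iota$. Dropping $u^\dagger$ thus costs $O_\prec(h^3\iota\lambda)=O_\prec(b^s)$.

Now write $z=B\zeta+z^\perp$, where $z^\perp$ is independent of $\zeta\sim N(0,I_J)$. What remains is
$$E|\zeta|^{2p}\cdot E\,\Upsilon(u_*+\kappa z^\perp).$$
Proposition 1 is an identity in $y$, and the argument of $\Upsilon$ has bounded moments. So the second factor is $1+O_\prec(h^4+\delta^{m+1})$. This proves (12).

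*Step 5: inversion.* Set $\log T=0$ on the event $|\log T|>n$, whose probability is negligible by (7) and Lemma 2. For $|\tau|\le n^{-3}$, the two characteristic functions then differ by $O(n|\tau|)$. The variable $\log\chi^2_J$ has a bounded density. Esseen's smoothing inequality with cutoff $n$ and (12) give $\mathcal D_n(\hat W)\prec b^s$. Substituting (3) proves part 1.

For $\hat W^P$, (14) and Steps 1, 2 and 5 apply with $U$ omitted. At small frequencies, Lemma 1(1) gives
$$Q[\Phi]=1+\gamma\,\mathrm{lin}\cdot\partial_D\Phi\big|_{D=0}+O_\prec(b^s+\sigma^2).$$
The terms of order $\gamma$ in (9) are odd in $(z,w)$ and integrate to zero. Since $b^s+\sigma^2\le2n^{-s/(s+1)+\eta}$, part 2 follows. ∎

### B.4 Proof of Theorem 2

Lemma 2 with $S=1$, together with (11), shows that $Z$ has density $\phi_V+\gamma\cdot(\text{an odd function})+O_\prec(\gamma^s)$ on $|z|\le\log n$. Acceptance regions are symmetric, so $\mathcal D_n^\circ\prec\gamma^s$.

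For the converse, fix a smooth $\varpi$ supported in $[-1,1]$, with $\varpi(0)=1$ and integral zero on each half-line. Let $\varepsilon$ be uniform on $[-\alpha,1-\alpha]$ under $P$. Under $P'$, give it the density $1+a\varpi(\cdot/b)$, where now $b=n^{-1/2-\eta}$ and $a=b^s/C$. Both laws belong to $\mathcal P_s$ for large $C$.

Compare the two versions of (10) with $S=1$. For $|t|\le\log n$, the functions $\chi^N$ differ by $O_\prec(\sqrt n\,ab)=O_\prec(an^{-\eta})$. The density factors differ by $O(a)$, and only when some $|x_j^\top z|\le n^{-\eta}$. Within $|z|\le\log n$, that set has volume $O_\prec(n^{-\eta})$. Hence the two laws of $Z$ are within $O_\prec(an^{-\eta})$ in total variation.

The infeasible statistic under $P'$ is $(1+a)^2$ times the one under $P$. By the density approximation, their acceptance probabilities at a fixed $c$ differ by at least $a/C'$. Thus $\mathcal D_n^\circ\ge n^{-s/2-s\eta}/C''$ for every small $\eta$. ∎

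### B.5 Proof of Theorem 3

Let $\epsilon$ be the distortion of $W$ over $c\in[c_1,c_2]$. We first show that small distortion forces $W$ to be accurate at some law. We then apply a change-of-measure argument of the kind used for bias–variance bounds by Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023).

*Step 1: a family in which $\hat\beta$ is nearly efficient.* Put $\rho=n^{-1/(2s+1)}\log^2n$. Choose a smooth $\Theta$ that is zero on $[0,1]$ and one on $[2,\infty)$, with $\int_0^\infty(\Theta-1)=0$. Let
$$\varphi(y)=\Theta(|y|/\rho)\,\psi(y)/\{\alpha(1-\alpha)\}.$$
Under $P_\beta$, let $Y$ given $X=x$ have density $1+x^\top\beta\,\varphi(y)$ on $[-\alpha,1-\alpha]$. Give $\sqrt n\beta$ the prior $N(0,\rho^{-1}I)$, conditioned on having norm at most $\rho^{-1/2}\log n$.

On the support of this prior, $|\beta|=o(\rho^s)$. The function $\varphi$ vanishes on $[-\rho,\rho]$, and its integrals over $[-\alpha,0]$ and $[0,1-\alpha]$ are $-1$ and $1$. The conditional $\alpha$-quantile is therefore exactly $x^\top\beta$, and the density there is one. Thus $P_\beta\in\mathcal P_s$, with the same $V=\alpha(1-\alpha)H^{-1}$ for all $\beta$.

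As a function of $\sqrt n\beta$, the log-likelihood has Hessian $-V^{-1}+O_\prec(\rho)$, uniformly on the support. Its gradient at the true value is
$$\frac{\gamma}{\alpha(1-\alpha)}\sum X_i\psi(\varepsilon_i)+O_\prec(\sqrt\rho),$$
because the difference is a normalized sum of centered bounded terms with variance $O(\rho)$. By (7) and $n^{-1/4}\le\sqrt\rho$, the gradient at $\sqrt n\hat\beta$ is $O_\prec(\sqrt\rho)$. The log-prior has gradient $O_\prec(\sqrt\rho)$ and Hessian $-\rho I$.

With overwhelming probability, the posterior support of $Z$ contains the ball $|z|\le\log n$. On that ball the posterior density is proportional to
$$\phi_V(z)\exp\{\mathsf g^\top z+O_\prec(\rho)\},\qquad \mathsf g\prec\sqrt\rho.$$
Strong log-concavity makes the remaining mass negligible. Consequently the even part of the posterior density on the ball is
$$\phi_V(z)\{1+O_\prec(\rho)\}. \tag{17}$$

*Step 2: small distortion forces small error.* Put $M=V_R^{1/2}WV_R^{1/2}$ and $\mathsf d=\min\{\|M-I\|,1\}$. Neither depends on the unknown $\beta$. Define
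$$\ell(x)=\frac{1\{x\le c_1\}}{c_1\Psi'(c_1)}-\frac{1\{x\le c_2\}}{c_2\Psi'(c_2)}.$$
For $a>0$, direct differentiation gives
$$\frac{d}{d\log a}E\ell(a\chi^2_J)=a^{-J/2}\big\{e^{c_2(1-1/a)/2}-e^{c_1(1-1/a)/2}\big\}.$$
This has the sign of $a-1$ and a simple zero at $a=1$. Hence
$$E\ell(a\chi_J^2)-E\ell(\chi_J^2)\ge C^{-1}\min\{(a-1)^2,1\}.$$
Apply this with $a=\omega^\top M\omega$ and average over the sphere. By compactness, $|\omega^\top(M-I)\omega|\ge\|M-I\|/C$ on a set of measure at least $1/C$. For standard normal $\zeta$ and fixed $M$, we obtain
$$E[\ell(\zeta^\top M\zeta)-\ell(|\zeta|^2)]\ge\mathsf d^2/C,\qquad E|\ell(\zeta^\top M\zeta)-\ell(|\zeta|^2)|\le C\mathsf d.$$

The integrand is even in $z$. By (17), the posterior mean of $\ell(T)-\ell(T^\circ)$ is at least $\mathsf d^2/C-O_\prec(\rho)\,\mathsf d$, up to a negligible term. Its overall mean is $O_\prec(\epsilon+\gamma^s)$, by Theorem 2. The prior average of $E_\beta\mathsf d^2$ is therefore $O_\prec(\epsilon+\gamma^s+\rho^2)$, and some $P=P_{\beta_0}$ satisfies
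$$E_P\,\mathsf d^2\prec\epsilon+\gamma^s+\rho^2. \tag{18}$$

*Step 3: an accurate weight misses a narrow bump.* Let $a=C_1\epsilon+n^{-s/2+\eta}$, with $C_1$ large and $0<\eta<s/2-e(s)$. It suffices to prove $n^{-e(s)}\prec a$, so we may assume $a\le n^{-s/(s+1)}$.

Obtain $P'$ by adding $a\varpi(\cdot/b)$ to the error density of $P$, with $\varpi$ as in B.4 and $b=C_2a^{1/s}$. For large $C_2$ we have $P'\in\mathcal P_s$. Its coefficient is still $\beta_0$, and its covariance is $V/(1+a)^2$. Since $na^2b\to0$, the chi-square divergence between the two sample laws is at most $Cna^2b$.

Let $\ell_0$ be a smooth nondecreasing function that rises from 0 to 1 on $[c_1,c_2]$. Continue to compute $T^\circ$ and $M$ with the matrix $V$ of $P$. Theorem 2, applied under both laws, and the definition of $\epsilon$ give
$$|(E_P-E_{P'})\ell_0(T^\circ)|\ge a/C-O_\prec(\gamma^s),\qquad |(E_P-E_{P'})\ell_0(T)|\le2\epsilon.$$
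The function $\ell_0$ is bounded and Lipschitz in the logarithm of its argument, so $|\ell_0(T)-\ell_0(T^\circ)|\le C\mathsf d$. For large $C_1$, the Cauchy–Schwarz inequality now yields
$$a\le C\,(na^2b)^{1/2}(E_P\,\mathsf d^2)^{1/2}.$$
With (18), this gives $1\prec na^{1/s}(a+\rho^2)$. Hence
$$\min\{n^{-s/(s+1)},\ (n\rho^2)^{-s}\}\prec a,$$
and the left side is $n^{-e(s)}$ up to logarithms. All constants are independent of $W$. ∎
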